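# THE PRICE OF BOUNDED WEAK REGRET IN DUELING BANDIT PROBLEMS

Claude

*Autonomous unpublished manuscript*

Each of $n\ge 3$ arms has an unknown value, and when arms $i$ and $j$ are matched, $i$ wins with probability $v_i/(v_i+v_j)$. Weak regret counts the stages at which the best arm is left out. Strong regret counts, in one version, the stages at which the two best arms are not matched, and in another, those at which the best arm is not declared best. Peköz, Ross and Zhang treated weak and strong regret with separate rules. We ask what it costs to serve both with one. We prove that their Thompson sampling rule, which was designed for strong regret alone, has finite expected weak regret over an infinite horizon, and that its expected strong regret is $(C+o(1))\log T$ for an explicit $C$. No consistent rule with bounded weak regret has a smaller constant, yet without that constraint the best constant is always strictly smaller. We find the exact trade-off between the two regrets. The ratio of the two constants is unbounded already with three arms in the first version, and its worst case has order $n/\log n$ in the second.

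**Keywords:** applied probability, dueling bandits, Thompson sampling, weak regret

## 1. INTRODUCTION

In a dueling bandit problem, a learner repeatedly matches two of $n$ arms and sees only which one wins. We work in the Bradley–Terry model used by Peköz, Ross and Zhang [13]. Arm $i$ has an unknown value $v_i>0$ and beats arm $j$ with probability $v_i/(v_i+v_j)$, independently of the past.

Three criteria appear in [13]. *Weak regret* charges one unit for each stage that does not involve the best arm. *Strong regret 1* charges one unit unless the two best arms are matched. Under *strong regret 2* the learner may also match an arm with itself, which declares it best and gives no information, and one unit is charged unless the best arm is declared. Expected weak regret can be kept bounded, whereas expected strong regret grows logarithmically. In [13] weak regret is handled by rules that keep the winner, and strong regret by a Thompson sampling rule that is assessed by simulation. This raises a question: *how small can strong regret be if weak regret has to stay bounded?*

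Suppose that $v_1>v_2\ge\dots\ge v_n$. Let $m=2$ for strong regret 1 and $m=1$ for strong regret 2, and suppose that $v_m>v_{m+1}$. With $\operatorname{kl}$ the Bernoulli Kullback–Leibler divergence, put

$$I_{jk}=\operatorname{kl}\Big(\frac{v_j}{v_j+v_k},\frac{v_m}{v_m+v_k}\Big)\quad(j>m,\ k\neq j),\qquad C=\sum_{j>m}\frac1{I_{j1}}.$$

The answer is $(C+o(1))\log T$ over $T$ stages. In Section 2, we show that the Thompson sampling rule of [13] achieves this and has finite expected weak regret. We analyze the rule with exact posterior samples, and do not treat the Markov chain that approximates them in [13]. In Section 3, we show that $C$ cannot be improved while weak regret stays bounded, and that it can always be improved otherwise. Each stage without the best arm can save at most $\kappa^*$ units of strong regret, for an explicit and sharp $\kappa^*>0$. We then determine how large the total saving can be.

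Weak and strong regret go back to Yue *et al.* [19]. Chen and Frazier [2] showed that weak regret can be bounded, and Saad *et al.* [14] found its worst-case order. Wang and Ding [17] built rules for both criteria, with guarantees up to constant factors, from a common identification routine. Komiyama *et al.* [10] found the best constant for gap-weighted strong regret when only a Condorcet winner is assumed. In the Bradley–Terry model, Saha and Gopalan [15] gave logarithmic bounds for gap-weighted versions of both strong regrets, and Goldberger and Rudi [5] found the asymptotically optimal way to identify the best arms. These works do not give the constant under a weak regret constraint or show that the criteria conflict. Our description of the trade-off starts from the general theory of Graves and Lai [7] and Combes *et al.* [3].

Thompson sampling is asymptotically optimal for independent Bernoulli arms ([1,9]), and Wu and Liu [18] analyzed a dueling version with independent priors on the pairs. Here the posterior is correlated. For correlated posteriors, Gopalan *et al.* [6] gave high-probability bounds under finitely supported priors, and Wang [16] gave almost sure limits for a modified sampler. Neither type of result bounds an expected total over an infinite horizon, which requires control of rare bad starts. Lattimore and Szepesvári [11] observed that Thompson sampling can miss the optimal constant in linear bandits. In our problem it always misses it, and bounded weak regret is a constraint under which it becomes exactly optimal.

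The constraint has a practical meaning. A system that shows a user two items may be free to experiment with one of them, provided that the user's favorite is almost always on display. Thompson sampling with a Bradley–Terry posterior is also the starting point of recent methods for optimizing language model outputs from pairwise judgments [8].

## 2. WEAK REGRET: THOMPSON SAMPLING

Call a value vector *regular* if its best arm and its set of $m$ best arms are both unique. Its *target* is the one action that incurs no strong regret. We fix a regular $v$ with $n\ge3$, labeled as in the Introduction; the learner does not know the labeling. Let $W(t)$ and $R(t)$ be the weak and strong regret in the first $t$ stages. A wrong declaration counts toward both, so $W(t)\le R(t)$.

Let $\theta_i=\log(v_i/v_1)$. All parameter vectors $x\in\mathbb R^n$ are normalized by $x_1=0$. For a pair $e=\{i,j\}$ with $i<j$, write $x_e=x_i-x_j$, and let $\|x\|=\max_e|x_e|$. Put

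$$B=\|\theta\|,\qquad \Delta=\min(\theta_1-\theta_2,\ \theta_m-\theta_{m+1})>0 .$$

The letters $A$ and $c$ denote large and small positive constants that may change from line to line. They depend only on $v$ and on any tolerances that have been fixed.

With $\sigma(u)=1/(1+e^{-u})$, let

$$d(a,b)=\operatorname{kl}(\sigma(a),\sigma(b))=\int_a^b(\sigma(u)-\sigma(a))\,du=\int_a^b(b-u)\sigma'(u)\,du. \tag{2.1}$$

Then $d(-a,-b)=d(a,b)$, and $d(a,\cdot)$ is convex, 1-Lipschitz and zero only at $a$. Convexity and the bound $|\sigma''|\le\sigma'$ give

$$\lambda\, d(a,a+h)\le d(a,a+\lambda h)\le\lambda^2e^{(\lambda-1)|h|}d(a,a+h),\qquad\lambda\ge1. \tag{2.2}$$

An *allocation* is a vector $\eta=(\eta_e)$ of nonnegative weights on the pairs. Define

$$K(\eta,x)=\sum_e\eta_e\,d(\theta_e,x_e),\qquad \Psi(\eta)=\inf_{x\in\mathcal A}K(\eta,x),$$

$$\mathcal A=\{x:\ x_i=\theta_i\text{ for all }i\le m,\ \ x_j\ge\theta_m\text{ for some }j>m\}.$$

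For $\varepsilon\ge0$, define the trimmed vector $x^{[\varepsilon]}$ by

$$x^{[\varepsilon]}_i=\theta_i+\min\{(x_i-\theta_i-\varepsilon)^+,B\}.$$

Trimming applies one nondecreasing 1-Lipschitz map to all coordinates of $x-\theta$, so $x^{[\varepsilon]}_e$ lies between $\theta_e$ and $x_e$ for every $e$. If $x\in\mathcal A$ then $x^{[0]}\in\mathcal A$. Hence the infimum defining $\Psi$ may be restricted to vectors with $x-\theta\in[0,B]^n$.

### 2.1. The Sampling Rule

The following is the rule of [13].

*Thompson Sampling Rule*

- Give the values independent exponential priors with mean 1.
- For strong regret 1, at each stage draw one vector from the posterior and match the arms with the two largest coordinates.
- For strong regret 2, at each stage draw two independent vectors from the posterior and match the best arm of the first with the best arm of the second.

Let $\mathcal F_s$ be the history of the first $s$ stages. Let $N_e(s)$ be the number of games of the pair $e$ in these stages, and $\hat p_e(s)$ the fraction of them won by its lower-numbered arm. Put

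$$D_s(x)=\sum_eN_e(s)\operatorname{kl}(\hat p_e(s),\sigma(x_e)),\qquad Y_t=1+\max_{s\le t}D_s(\theta).$$

Up to an additive constant, $D_s$ is the negative log-likelihood. Integrating out the common scale of the values shows that the posterior $\Pi_s$ of the normalized log-values has density proportional to $e^{-D_s-\varphi}$, where

$$\varphi(x)=n\log\sum_ie^{x_i}-\sum_ix_i\ \ge\ \|x\|.$$

Let $G_s=D_s+\varphi-\min(D_s+\varphi)$, which is convex. The minimum lies between $0$ and $D_s(\theta)+\varphi(\theta)$, so

$$D_s(x)+\|x\|-Y_s-A\ \le\ G_s(x)\ \le\ D_s(x)+\varphi(x). \tag{2.3}$$

The next three lemmas hold for every rule. The first is a deviation inequality of the type proved in [12].

LEMMA 2.1: *For $t\ge3$ and $y\ge1$, $\ \mathbb P(Y_t\ge y)\le A(y\log t)^Ae^{-y}$.*

LEMMA 2.2: *Suppose that, for each $e$, the number $b_e$ lies between $\theta_e$ and $x_e$ and satisfies $|b_e-\theta_e|\le2B$. Then*

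$$\Big(\sum_eN_e(s)\,d(\theta_e,b_e)\Big)^{1/2}\le\sqrt{D_s(x)}+A\sqrt{Y_s}. \tag{2.4}$$

*If $\|x-\theta\|\le2B$, then*

$$\sqrt{D_s(x)}\le\sqrt{K(N(s),x)}+A\sqrt{Y_s}. \tag{2.5}$$

*Both inequalities also hold with $G_s$ in place of $D_s$.*

We often apply (2.4) to a single pair, by taking $b_e=\theta_e$ for all the others.

LEMMA 2.3: *Fix $\varepsilon\in(0,1]$.*

(a) *For $g\ge0$, $\ \Pi_s(G_s\ge g)\le A(1+g)^ne^{-g}$.*

(b) *For every $x$, the ball of radius $\varepsilon$ about $x$ has posterior probability at least $c\,(Y_s+G_s(x))^{-n}e^{-G_s(x)}$.*

(c) *There is a constant $c_0\in(0,1)$ such that, after any history, some $x^\circ$ with $\|x^\circ-\theta\|\le\varepsilon$ satisfies $G_s(x^\circ)\le(1-c_0)Y_s+A$.*

These three lemmas are proved in the Appendix.

### 2.2. Recovery from a Bad Start

A start with $Y_t\approx k$ has probability about $e^{-k}$. We show that it causes only about $e^{(1-c_0)k}$ errors. As in Agrawal and Goyal [1], we compare the probability of an error with the probability of an informative game. Convexity of $G_s$ takes the place of independence between the arms.

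LEMMA 2.4: *Under Thompson sampling there is a $q>1$ such that $E[R(t)^q]\le A(\log t)^A$ for all $t\ge3$.*

PROOF: Fix an integer $k\ge1$, and let $y=k+\log t$ and $\varepsilon=\min(1,\Delta/10)$. Call an arm $j\ne1$ *settled* at time $s$ if $N_{1j}(s)\ge A_1y$, and *unsettled* otherwise, where $A_1$ is a constant chosen below. Call a stage a *probe* if it matches arm 1 with an unsettled arm. There are at most $n(A_1y+1)$ probes in all.

Let $r_s$ and $\pi_s$ be the conditional probabilities, given $\mathcal F_s$, that stage $s+1$ incurs strong regret and that it is a probe. We claim that

$$r_s\le Ay^{2n}e^{(1-c_0)k}\,\pi_s+A/t\qquad\text{whenever }Y_s\le k. \tag{2.6}$$

Let $Q$ be the convex set of vectors $x$ with $|x_j-\theta_j|\le\varepsilon$ for all settled $j$. By (2.4) for a single pair $\{1,j\}$, we can choose $A_1$ so that $G_s\ge2y$ outside $Q$. By Lemma 2.3(a),

$$\Pi_s(Q^c)\le\Pi_s(G_s\ge2y)\le A/t .$$

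Take $x^\circ$ from Lemma 2.3(c). Every vector within $\varepsilon$ of $x^\circ$ has the same target as $\theta$. By Lemma 2.3(b), these vectors have posterior probability at least $\beta=cy^{-n}e^{-(1-c_0)k}$.

Suppose $m=1$. The best arm of a vector in $Q$ is either arm 1 or unsettled. If $u$ is the posterior probability that the best arm is unsettled, then $r_s\le2u+A/t$ and $\pi_s\ge\beta u$. This gives (2.6).

Suppose $m=2$. If arm 2 is unsettled, then $\pi_s\ge\beta$ and (2.6) holds. So let arm 2 be settled. Let $a(x)$ be the largest coordinate of $x$ among the unsettled arms, or $-\infty$ if there are none. A sample $x\in Q$ with $a(x)<0$ matches arm 1 either with arm 2 or with an unsettled arm. Therefore

$$r_s\le\pi_s+\Pi_s(U)+A/t,\qquad U=\{x\in Q:a(x)\ge0\}.$$

Let $g=\inf_UG_s$. If $g\ge2y$, then $\Pi_s(U)\le A/t$ and we are done. Otherwise join $x^\circ$ to a minimizer of $G_s$ on $U$. Since $a(x^\circ)\le-\Delta+\varepsilon$, this segment contains a point $x\in Q$ with $a(x)=-\Delta/2$. By convexity, $G_s(x)\le g+(1-c_0)k+A$.

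Within distance $\varepsilon$ of $x$, every settled coordinate is at most $-0.8\Delta$, and the largest unsettled coordinate lies in $[-0.6\Delta,-0.4\Delta]$. Every sample in this ball therefore produces a probe. Lemma 2.3 now gives

$$\pi_s\ge cy^{-n}e^{-g-(1-c_0)k},\qquad\Pi_s(U)\le Ay^ne^{-g},$$

which proves (2.6).

Let $R_k$ count the stages $s+1\le t$ that incur strong regret and have $Y_s\le k$. By (2.6) and the bound on the number of probes, the conditional expected number of such stages still to come is at all times at most $M_k=Ay^{2n+1}e^{(1-c_0)k}$. Expanding $R_k^i$ over ordered $i$-tuples of stages and conditioning successively gives $E[R_k^i]\le i!\,(1+M_k)^i$ for every positive integer $i$.

On the event $\{k-1<Y_t\le k\}$ we have $R(t)=R_k$. Take $q=1+c_0$ and an integer $i$ with $q/i\le c_0^2/2$. Hölder's inequality and Lemma 2.1 yield

$$E[R(t)^q]\le\sum_{k\ge1}E[R_k^i]^{q/i}\,\mathbb P(Y_t>k-1)^{1-q/i}\le\sum_{k\ge1}A(k\log t)^Ae^{-c_0^2k/2}\le A(\log t)^A.\qquad\blacksquare$$

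LEMMA 2.5: *Under Thompson sampling, for each fixed $\zeta\in(0,1)$,*

$$\mathbb P\big(\Psi(N(t))<(1-\zeta)\log t\big)\le At^{-c}.$$

PROOF: Let $t$ be large. Suppose that $\Psi(N(t))<(1-\zeta)\log t$ and $Y_t\le\delta\log t$, where $\delta>0$ is a small constant. There is an $h\in[0,B]^n$ with $\theta+h\in\mathcal A$ and $K(N(t),\theta+h)<(1-\zeta)\log t$. By (2.2), there is a constant $\lambda\in(1,2]$ such that $x=\theta+\lambda h$ satisfies $K(N(t),x)\le(1-\zeta/2)\log t$. Since $K(N(s),x)$ is nondecreasing in $s$, (2.5) shows that, for $\delta$ small enough,

$$G_s(x)\le(1-\zeta/3)\log t\qquad\text{for all }s\le t.$$

Some $j>m$ has $x_j-x_m\ge(\lambda-1)\Delta$. Hence every sample within $(\lambda-1)\Delta/2$ of $x$ causes strong regret. By Lemma 2.3(b), $r_s\ge t^{-1+\zeta/4}$ for all $s<t$, and so $\sum_{s<t}r_s\ge t^{\zeta/4}$.

This sum has mean $E[R(t)]$. The probability in the lemma is therefore at most $\mathbb P(Y_t>\delta\log t)+t^{-\zeta/4}E[R(t)]$, and Lemmas 2.1 and 2.4 complete the proof. ■

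### 2.3. Bounded Weak Regret

Lemma 2.5 says that near time $t$ a sample has the wrong target with probability at most about $1/t$. Leaving out the best arm takes more than that. It takes two wrong samples when $m=1$, and a strictly larger deviation of one sample when $m=2$. In both cases the probability becomes summable.

THEOREM 2.6: *For either version of strong regret and every regular $v$, Thompson sampling satisfies*

$$E[W(\infty)]<\infty\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{E[R(T)]}{\log T}\le C.$$

PROOF: Fix $\gamma>0$. Let $t$ be a power of 2 and put $\ell=\log t$. Call a stage $s+1\in(t/2,t]$ *exceptional* if either

(i) it does not involve arm 1, or

(ii) it matches arm 1 with an arm $j>m$ for which $N_{1j}(s)\ge(1+\gamma)\ell/I_{j1}$.

We show that the expected total number of exceptional stages is finite.

Let $\zeta=\Delta/(4B)\le1/4$. We choose a small $\varepsilon\in(0,\Delta/2]$, then a small $\delta>0$, and take $t$ large. For $t/2\le s\le t$, let

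$$\mathcal E_s=\{Y_s\le\delta\ell,\ \ R(t/2)\le t/4,\ \ \Psi(N(t/2))\ge(1-\zeta)\ell\}\in\mathcal F_s .$$

These events decrease in $s$, and $\mathbb P(\mathcal E_t^c)\le At^{-c}$ by Lemmas 2.1, 2.4 and 2.5. We claim that on $\mathcal E_s$, stage $s+1$ is exceptional with conditional probability at most $At^{-1-c}$.

If $m=2$, then $N_{12}(s)\ge t/4$, and (2.4) gives $G_s(x)\ge ct$ whenever $|x_2-\theta_2|>\varepsilon$. By Lemma 2.3(a), such samples can be ignored. For both values of $m$, we may thus restrict attention to samples with $|x_m-\theta_m|\le\varepsilon$.

*Case (i), $m=1$.* A sample $x$ whose best arm is not arm 1 belongs to $\mathcal A$. So does $x^{[0]}$, and hence $K(N(s),x^{[0]})\ge3\ell/4$. For small $\delta$, (2.4) gives $G_s(x)\ge2\ell/3$. By Lemma 2.3(a), both samples are of this kind with probability at most $A\ell^{2n}t^{-4/3}$.

*Case (i), $m=2$.* If arm 1 is left out, then $x_j\ge0$ for some $j\ge3$. Let $h=x^{[\varepsilon]}-\theta$. Then $h_1=h_2=0$ and $-\theta_j-\varepsilon\le h_j\le B$, so

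$$(1-2\zeta)h_j\ge h_j-\Delta/2\ge-\theta_j-\Delta\ge\theta_2-\theta_j .$$

Thus $\theta+(1-2\zeta)h\in\mathcal A$, and (2.2) gives

$$K(N(s),x^{[\varepsilon]})\ge\frac{1-\zeta}{1-2\zeta}\,\ell\ge(1+\zeta)\ell .$$

For small $\delta$, (2.4) gives $G_s(x)\ge(1+\zeta/2)\ell$, and Lemma 2.3(a) applies.

*Case (ii).* Some sample must have $x_j\ge x_m\ge\theta_m-\varepsilon$. We have $d(\theta_j,\theta_m-\varepsilon)\to I_{j1}$ as $\varepsilon\to0$. For small $\varepsilon$ and $\delta$, (2.4) for the pair $\{1,j\}$ therefore gives $G_s(x)\ge(1+\gamma/2)\ell$. Again Lemma 2.3(a) applies, and the claim follows.

Let $X_t$ be the number of exceptional stages in $(t/2,t]$. We have shown that $\mathbb P(X_t>0)\le At^{-c}$. Since $X_t\le R(t)$, Lemma 2.4 gives

$$E[X_t]\le E[R(t)^q]^{1/q}\,\mathbb P(X_t>0)^{1-1/q}\le At^{-c}.$$

This is summable over the powers of 2, so $E[W(\infty)]<\infty$.

Among the stages $2,\dots,T$, one that incurs strong regret without being exceptional matches arm 1 with some $j>m$ while $N_{1j}<(1+\gamma)\log(2T)/I_{j1}$. Hence $E[R(T)]\le(1+\gamma)C\log T+A$. As $\gamma$ is arbitrary, the theorem follows. ■

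## 3. STRONG REGRET: THE PRICE OF KEEPING THE BEST ARM

Call a rule *consistent* if $E[R(T)]=o(T^b)$ for every $b>0$ and every regular value vector. The prior treats the arms symmetrically, so Theorem 2.6 shows that Thompson sampling is consistent. In this section we compare it with all other consistent rules.

### 3.1. The Trade-off

We give weak regret a weight $\kappa\ge0$ and consider $R(T)+\kappa W(T)$. For an allocation $\eta$, let $r(\eta)=\sum_e\eta_e$ and $w(\eta)=\sum_{e\not\ni1}\eta_e$, and define

$$C_\kappa=\min\{r(\eta)+\kappa w(\eta):\ \Psi(\eta)\ge1\}. \tag{3.1}$$

Call $\eta$ *feasible* if $\Psi(\eta)\ge1$. The feasible set is closed and convex. It contains the allocation $\eta^*$ with $\eta^*_{1j}=1/I_{j1}$ for $j>m$ and all other weights zero. Hence the minimum is attained and $C_\kappa\le C$.

LEMMA 3.1: *Every consistent rule satisfies $\liminf_{T\to\infty}E[R(T)+\kappa W(T)]/\log T\ge C_\kappa$.*

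LEMMA 3.2: *For each $\kappa\ge0$ there is a rule, not depending on $v$, such that $E[R(T)+\kappa W(T)]/\log T\to C_\kappa$ for every regular $v$.*

These two lemmas adapt the arguments of [3,7] to our costs and our unbounded parameter space. They are proved in the Appendix. In particular, $C_0$ is the best constant for strong regret alone.

Let $\rho_{jk}=I_{jk}/I_{j1}$ for $j>m$, and $\rho_{jk}=0$ for $j\le m$. This is the evidence against arm $j$ from a game with arm $k$, measured in games with the best arm. Define

$$\kappa^*=\max_{1<j<k}(\rho_{jk}+\rho_{kj})-1 .$$

The conflict between the criteria comes from the following fact: of all the arms ranked above a given arm, the best arm is its least informative opponent.

LEMMA 3.3: *If $1<j<k$, then $\rho_{kj}>1$. Consequently $\kappa^*>0$.*

PROOF: By (2.1),

$$I_{kj}=\int_{\theta_k}^{\theta_m}\int_{\theta_k}^{u}\sigma'(z-\theta_j)\,dz\,du,$$

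and $I_{k1}$ is the same integral with $0$ in place of $\theta_j$. For $u<\theta_m\le0$, the midpoint of $[\theta_k,u]$ is less than $\theta_k/2\le\theta_j/2$. It is therefore strictly closer to $\theta_j$ than to $0$. Since $\sigma'$ is even and strictly decreasing on $[0,\infty)$, the inner integral is strictly larger for $I_{kj}$ than for $I_{k1}$. ■

THEOREM 3.4: *For either version of strong regret and every regular $v$,*

$$C_\kappa=C\ \text{ if }\kappa\ge\kappa^*,\qquad C_\kappa<C\ \text{ if }0\le\kappa<\kappa^* .$$

*Consequently:*

(a) *Every consistent rule with $E[W(T)]=o(\log T)$ has $\liminf E[R(T)]/\log T\ge C$. Thompson sampling has $E[R(T)]/\log T\to C$.*

(b) *Thompson sampling is asymptotically optimal for $R+\kappa W$ if and only if $\kappa\ge\kappa^*$. It is never asymptotically optimal for strong regret alone.*

(c) *Every consistent rule with $E[R(T)]/\log T\to C_0$ has*

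$$\liminf_{T\to\infty}\frac{E[W(T)]}{\log T}\ge\frac{C-C_0}{\kappa^*}>0 .$$

PROOF: Let $\eta$ be feasible. Raising a single coordinate $j>m$ of $\theta$ to $\theta_m$ gives a point of $\mathcal A$, so

$$\sum_{k\ne j}\eta_{jk}I_{jk}\ge1 . \tag{3.2}$$

Dividing by $I_{j1}$ and summing over $j>m$ gives

$$C\le\sum_{j>m}\eta_{1j}+\sum_{1<j<k}\eta_{jk}(\rho_{jk}+\rho_{kj})\le r(\eta)+\kappa^*w(\eta).$$

Hence $C_\kappa=C$ for $\kappa\ge\kappa^*$.

Now let $\kappa<\kappa^*$. Let $\{j,k\}$ attain the maximum that defines $\kappa^*$, and choose $\alpha\in(0,1)$ with $1+\kappa<\alpha(1+\kappa^*)$. For small $\tau>0$, form $\eta$ from $\eta^*$ by giving weight $\tau$ to $\{j,k\}$ and lowering the weights of $\{1,j\}$ and $\{1,k\}$ by $\tau\alpha\rho_{jk}$ and $\tau\alpha\rho_{kj}$. Then

$$r(\eta)+\kappa w(\eta)=C+\tau\big(1+\kappa-\alpha(1+\kappa^*)\big)<C .$$

It remains to check feasibility. Let $x\in\mathcal A$, with $x_i\ge\theta_m$ and $i>m$. If $i\notin\{j,k\}$, the pair $\{1,i\}$ alone contributes at least 1 to $K(\eta,x)$. The cases $i=j$ and $i=k$ are symmetric, so let $i=j$. The pair $\{1,j\}$ then contributes at least $1-\tau\alpha I_{jk}$.

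Choose $\varepsilon>0$, independent of $\tau$, such that $d(\theta_j-\theta_k,b)\ge\alpha I_{jk}$ for all $b\ge\theta_m-\theta_k-\varepsilon$. If $x_k\le\theta_k+\varepsilon$, the pair $\{j,k\}$ supplies the missing $\tau\alpha I_{jk}$. Otherwise $k>m$, and the pair $\{1,k\}$ supplies at least $\eta_{1k}\,d(\theta_k,\theta_k+\varepsilon)$, which exceeds $\tau I_{jk}$ for small $\tau$. Thus $\eta$ is feasible and $C_\kappa<C$.

Parts (a) and (c) now follow from Theorem 2.6 and Lemma 3.1 with $\kappa=\kappa^*$. Part (b) follows from (a), Theorem 2.6 and Lemmas 3.1–3.3. ■

### 3.2. The Size of the Price

The ratio $C/C_0>1$ is the price of bounded weak regret. For a numerical instance, take strong regret 1 with $v=(10,2,1)$. Here $\Psi(\eta)=\eta_{13}I_{31}+\eta_{23}I_{32}$, so

$$C=1/\operatorname{kl}(\tfrac1{11},\tfrac16)\approx41.7,\qquad C_0=1/\operatorname{kl}(\tfrac13,\tfrac12)\approx17.7,\qquad\kappa^*\approx1.36 .$$

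The next theorem shows how large the price can become. Write $H_n=\sum_{i\le n}1/i$.

THEOREM 3.5: (a) *For strong regret 1 and every regular $v$,*

$$\frac C{C_0}\ge\frac{(v_1+v_2)^2}{4v_1v_2}.$$

*In particular, the price is unbounded for each $n\ge3$.*

(b) *For strong regret 2, the worst price over regular $v$ has order $n/\log n$:*

$$\frac{n-1}{H_{n-1}}\le\sup_v\frac C{C_0}\le3+\frac{55\,n}{H_n-1}.$$

PROOF: By (2.1),

$$I_{jk}=\int_{\theta_j}^{\theta_m}(\theta_m-u)\,\sigma'(u-\theta_k)\,du. \tag{3.3}$$

(a) The ratio

$$\frac{\sigma'(u-\theta_2)}{\sigma'(u)}=e^{\theta_2}\Big(\frac{1+e^u}{e^{\theta_2}+e^u}\Big)^2$$

decreases in $u$ and equals $(v_1+v_2)^2/(4v_1v_2)$ at $u=\theta_2$. By (3.3), $I_{j2}/I_{j1}$ is at least this number for each $j\ge3$. The allocation with $\eta_{2j}=1/I_{j2}$ for $j\ge3$ is feasible, and (a) follows.

(b) For the lower bound, let $\theta_i=-(i-1)g$ with $g>0$. Match only neighbors, with weights $\eta_{i,i+1}=1/(i\,d(g,0))$. If $x_j\ge0$ for some $j\ge2$, the differences $x_i-x_{i+1}$ for $i<j$ have a nonpositive average. By Jensen's inequality,

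$$K(\eta,x)\ge\frac1{(j-1)\,d(g,0)}\sum_{i<j}d(g,x_i-x_{i+1})\ge1 .$$

So $C_0\le H_{n-1}/d(g,0)$. Also $C\ge(n-1)/\log2$, because $I_{j1}\le\log2$. Since $d(g,0)\to\log2$ as $g\to\infty$, the lower bound follows.

For the upper bound, let $v$ be any regular vector. Let $\eta$ attain $C_0$, and put $S_j=\sum_{k\ne j}\eta_{jk}$, so that $\sum_jS_j=2C_0$. We first show that

$$C_0\ge(H_n-1)/5. \tag{3.4}$$

Let $g_l=\theta_l-\theta_{l+1}$. For $j\ge2$, form $y^j$ from $\theta$ by replacing each gap $g_l$ with $l<j$ by $\min\{g_l,\,1+\log(j/l)\}$ and keeping the other gaps. Since $\sum_{l<j}\log(j/l)\le j$, we have $y^j_j\ge-2j$. Raising coordinate $j$ of $y^j$ to $0$ gives a point of $\mathcal A$. As $d(a,\cdot)$ is 1-Lipschitz,

$$1\le K(\eta,y^j)+2jS_j . \tag{3.5}$$

Fix a pair $e=\{i,k\}$ with $i<k$. We have $0\le y^j_e\le\theta_e$, so (2.1) gives $d(\theta_e,y^j_e)\le\exp(-y^j_e)$. Let $l_1<l_2<\cdots$ be the indices $l\in[i,k)$ with $g_l>1$, and suppose that exactly $a$ of them are less than $j$.

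If $y^j_e\ne\theta_e$, then one of these $a$ gaps has been shortened. Its new length is at least $1+\log(j/l_a)$, and the other $a-1$ still have length at least 1. Thus $d(\theta_e,y^j_e)\le\exp(-a)\,l_a/j$. It follows that

$$\sum_{j=2}^n\frac{d(\theta_e,y_e^j)}j\le\sum_{a\ge1}\exp(-a)\sum_{j>l_a}\frac{l_a}{j^2}\le1 .$$

Dividing (3.5) by $j$ and summing over $j\ge2$ gives $H_n-1\le C_0+4C_0$, which is (3.4).

Finally, $2/11<\sigma'(1)$ and $\sigma'\le1/4$. If $\theta_j<-1$, then (3.3) gives $1/I_{j1}\le11$. If $-1\le\theta_j<0$, it gives $I_{j1}\ge\theta_j^2/11$ and $I_{jk}\le\theta_j^2/8$, so that $1/I_{j1}\le11S_j/8$ by (3.2). Hence $C\le3C_0+11n$, and (3.4) completes the proof. ■

## APPENDIX

Throughout, $p_e=\sigma(\theta_e)$. We use the standard bounds $2(a-p)^2\le\operatorname{kl}(a,p)\le(a-p)^2/(p(1-p))$.

Proof of Lemma 2.1: It suffices to bound $\mathbb P(\max_{s\le t}D_s(\theta)\ge y)$ for $y\ge2$. Let $\Gamma_e$ consist of $p_e$ and those of the points $p_e\pm(1-1/y)^i$, $0\le i\le\lceil y\log t\rceil$, that lie in $[0,1]$. For $\gamma\in\prod_e\Gamma_e$, the likelihood ratio of the winning probabilities $(\gamma_e)$ to the true ones is a nonnegative martingale with mean 1. Its logarithm at time $s$ is $\sum_eN_e(s)f_e(\gamma_e)$, where

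$$f_e(u)=\hat p_e\log\frac u{p_e}+(1-\hat p_e)\log\frac{1-u}{1-p_e}.$$

The function $f_e$ is concave, with $f_e(p_e)=0$ and $f_e(\hat p_e)=\operatorname{kl}(\hat p_e,p_e)$. If $|\hat p_e-p_e|\ge1/t$, then $\Gamma_e$ contains a point $\gamma_e=p_e+\alpha(\hat p_e-p_e)$ with $1-1/y\le\alpha\le1$. For this point, $f_e(\gamma_e)\ge(1-1/y)\operatorname{kl}(\hat p_e,p_e)$. Otherwise $N_e(s)\operatorname{kl}(\hat p_e,p_e)\le A$, and we take $\gamma_e=p_e$.

So if $D_s(\theta)\ge y$ for some $s\le t$, one of at most $A(y\log t)^A$ martingales reaches $e^{y-A}$. The maximal inequality for nonnegative martingales and a union bound give the result. ■

Proof of Lemma 2.2: Fix $e$, and write $p=p_e$, $a=\hat p_e(s)$, $b=b_e$ and $d=d(\theta_e,b)$. Direct calculation gives

$$\operatorname{kl}(a,\sigma(b))=d+\operatorname{kl}(a,p)-(a-p)(b-\theta_e).$$

Since $|b-\theta_e|\le2B$, (2.1) gives $|b-\theta_e|\le A\sqrt d$. Therefore

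$$\big|\sqrt{\operatorname{kl}(a,\sigma(b))}-\sqrt d\,\big|\le A|a-p|. \tag{A.1}$$

Taking $b=x_e$ and using Minkowski's inequality together with $\sum_eN_e(s)(\hat p_e-p_e)^2\le Y_s$ proves (2.5).

For (2.4), suppose by symmetry that $\theta_e\le b\le x_e$. If $a\le\sigma(b)$, then $\operatorname{kl}(a,\sigma(b))\le\operatorname{kl}(a,\sigma(x_e))$ and we use (A.1). If $a>\sigma(b)$, then $d\le A(\sigma(b)-p)^2\le A(a-p)^2$. In both cases

$$\sqrt d\le\sqrt{\operatorname{kl}(a,\sigma(x_e))}+A|a-p|,$$

and Minkowski's inequality gives (2.4). The versions with $G_s$ follow from (2.3) and $Y_s\ge1$. ■

Proof of Lemma 2.3: Write $G=G_s$, and let $z$ be its minimizer, so that $G(z)=0$. The parameter space has dimension $n-1$.

(a) This is a standard property of log-concave densities. For $\alpha\in(0,1]$, convexity gives $G(z+\alpha(x-z))\le\alpha G(x)$. Hence $\int e^{-\alpha G}\le\alpha^{-(n-1)}\int e^{-G}$, and so $\Pi_s(G\ge g)\le\alpha^{-(n-1)}e^{-(1-\alpha)g}$. Take $\alpha=1/(1+g)$.

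(b) By (a), there is a constant $A_2$ such that $V=\{G\le A_2\}$ has $\Pi_s(V)\ge1/2$. By (2.3), every $x'\in V$ satisfies $\|x'-x\|\le L$, where $L=A(Y_s+G(x))\ge1$. The map $x'\mapsto x+(\varepsilon/L)(x'-x)$ sends $V$ into the ball. By convexity, the value of $G$ at the image of $x'$ is at most $G(x)+G(x')$. So the ball has probability at least $\frac12(\varepsilon/L)^{n-1}e^{-G(x)}$.

(c) Since $\nabla G(z)=0$, we may subtract from each term of $D_s+\varphi$ its tangent at $z$. This gives

$$G(x)=\sum_eN_e(s)\,d(z_e,x_e)+n\sum_i\mu_i(z)\log\frac{\mu_i(z)}{\mu_i(x)},\qquad\mu_i(x)=\frac{e^{x_i}}{\sum_je^{x_j}}. \tag{A.2}$$

The second term lies between $0$ and $n(\|x\|+\log n)$.

Let $h=z-\theta$. Sort its coordinates, shorten to 1 every gap between consecutive ones that exceeds 1, and call the normalized result $h'$. Then $\|h'\|\le n$, each $h'_e$ has the sign of $h_e$, and $\min(|h_e|,1)\le|h'_e|\le|h_e|$. Put $x^\circ=\theta+\alpha h'$ with $\alpha=\varepsilon/n$. We claim that there is a constant $c_0\in(0,1)$ with

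$$d(z_e,x^\circ_e)\le(1-c_0)\,d(z_e,\theta_e)\qquad\text{for every }e .$$

By symmetry let $h_e\ge0$. If $h_e\le1$, then $h'_e=h_e$, and convexity gives the factor $1-\alpha$. If $h_e>1$, then $\theta_e+\alpha\le x^\circ_e\le z_e$, so

$$d(z_e,\theta_e)-d(z_e,x_e^\circ)\ge\int_{\theta_e}^{\theta_e+\alpha}\big(\sigma(\theta_e+1)-\sigma(u)\big)\,du\ge c .$$

Since $d(z_e,\theta_e)\le-\log\min(p_e,1-p_e)\le A$, the claim holds in this case too.

By (A.2) and (2.3), $G(x^\circ)\le(1-c_0)G(\theta)+A\le(1-c_0)Y_s+A$. ■

Proof of Lemma 3.1: Suppose that the lower limit is finite. Pass to a sequence of horizons along which it is attained and $E[N_e(T)]/\log T\to\eta_e$ for every pair $e$ that incurs strong regret. If $m=2$, set $\eta_{12}=0$. The lower limit is at least $r(\eta)+\kappa w(\eta)$, so it suffices to show that $\eta$ is feasible.

Let $x\in\mathcal A$ have distinct coordinates. Then $x$ is regular, and its target differs from that of $\theta$. Let $Z$ be the event that the target of $\theta$ is chosen in at least half of the first $T$ stages. Consistency gives $\mathbb P_\theta(Z)\to1$ and $\mathbb P_x(Z)=o(T^{b-1})$ for all $b>0$. By the chain rule and the data processing inequality for relative entropy, as in [4],

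$$\sum_eE[N_e(T)]\,d(\theta_e,x_e)\ge\operatorname{kl}\big(\mathbb P_\theta(Z),\mathbb P_x(Z)\big)\ge(1-o(1))\log T .$$

When $m=2$, the term for $\{1,2\}$ vanishes. Hence $K(\eta,x)\ge1$. Such $x$ are dense in $\mathcal A$, so $\Psi(\eta)\ge1$. ■

Proof of Lemma 3.2: Let $f(s)=\log s+\sqrt{\log s}$. The rule proceeds in rounds $k=1,2,\dots$, each with four steps.

1. If $k$ is a perfect square, play every pair once. Using only the games played so far in step 1, estimate the log-value of each arm by $\log\frac{1+\text{wins}}{1+\text{losses}}$ against a fixed reference arm. Move the estimate deterministically by at most $1/k$ so that its coordinates are distinct, and call it $\hat x^k$.
2. Solve (3.1) with $\hat x^k$, suitably relabeled, in place of $\theta$. Cap each weight at $k$ and call the result $\eta^k$. Play each pair $e$ until its total number of step 2 games is $\lceil\eta_e^1+\dots+\eta^k_e\rceil$.
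3. Choose the target of $\hat x^k$ for $k$ stages.
4. Keep choosing it as long as $D_s(x)>f(s)$ for every regular $x$ with a different target, where $s$ is the number of stages completed.

Regret in step 4 requires $D_s(\theta)>f(s)$. By Lemma 2.1 these events have summable probabilities, so step 4 has finite expected total cost.

Fix a small $\varepsilon>0$. In the rest of this proof, $A$ does not depend on $\varepsilon$. Let $\|\hat x-\theta\|\le\varepsilon$, so that $\hat x$ has the same best arm and target as $\theta$. Let $\hat{\mathcal A}$ and $\hat\Psi$ be defined from $\hat x$ as $\mathcal A$ and $\Psi$ are from $\theta$.

If $\theta+h\in\mathcal A$, then raising one coordinate of $\hat x+h$ by $\varepsilon$ gives a point of $\hat{\mathcal A}$. The same holds with the roles reversed. Both infima may be restricted to $h\in[0,2B]^n$, and $d(a,a+u)$ is Lipschitz in $(a,u)$ for bounded $u$. Hence $|\hat\Psi(\eta)-\Psi(\eta)|\le A\varepsilon\,r(\eta)$ for all $\eta$. It follows that every optimal allocation $\eta$ for $\hat x$ satisfies

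$$r(\eta)+\kappa w(\eta)\le(1+A\varepsilon)C_\kappa,\qquad\Psi(\eta)\ge1-A\varepsilon. \tag{A.3}$$

Draw the outcomes of all step 1 games in advance. Let $k_0$ be the least integer exceeding $2C_\kappa$ such that $\|\hat x^k-\theta\|\le\varepsilon$ for all $k>k_0$. By Hoeffding's inequality, $\mathbb P(\|\hat x^k-\theta\|>\varepsilon)$ decays exponentially in $\sqrt k$, so $E[k_0^2]<\infty$. After round $k_0$ the cap is inactive, (A.3) holds for $\eta^k$, and step 3 costs nothing. If $J$ rounds are begun by time $T$, then steps 1–3 contribute to $R(T)+\kappa W(T)$ at most

$$Ak_0^2+A\sqrt J+(1+A\varepsilon)C_\kappa J. \tag{A.4}$$

Suppose that a round $k>k_0$ ends at a time $s\le T$. Then some regular $x$ whose target is not that of $\theta$ has $D_s(x)\le f(T)$. There are two cases.

If $|x_m-\theta_m|\le\varepsilon$, then $x_j\ge\theta_m-\varepsilon$ for some $j>m$, so $x^{[\varepsilon]}$ is within $2\varepsilon$ of $\mathcal A$. By (A.3) and the Lipschitz property of $d$, step 2 ensures that $K(N(s),x^{[\varepsilon]})\ge(1-A\varepsilon)(k-k_0)$.

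If $|x_m-\theta_m|>\varepsilon$, then $m=2$, and step 3 ensures that $N_{12}(s)\ge(k-k_0)^2/2$. So $N_{12}(s)\,d(\theta_2,\theta_2\pm\varepsilon)\ge k-k_0$ once $k-k_0$ exceeds a constant $A_\varepsilon$.

In either case, (2.4) gives

$$(1-A\varepsilon)(k-k_0)\le A_\varepsilon+\big(\sqrt{f(T)}+A\sqrt{Y_T}\big)^2 .$$

Lemma 2.1 implies $E[Y_T]=o(\log T)$, so $E[J]\le(1+A\varepsilon+o(1))\log T$. Substituting in (A.4) and letting $\varepsilon\to0$ gives

$$\limsup_{T\to\infty}\frac{E[R(T)+\kappa W(T)]}{\log T}\le C_\kappa .$$

This holds for every regular $v$. The rule is therefore consistent, and Lemma 3.1 gives the matching lower bound. ■
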